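# Tikhonov Continuation with Shifted Targets Converges to Strong Local Solutions of Parabolic Tracking Problems for Almost Every Target

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the tracking problem for a semilinear heat equation with distributed, box-constrained control and Tikhonov parameter $\nu\in[0,1]$. The state is observed in the whole space-time cylinder. A terminal target, if present, is continuous and vanishes on the boundary. For every desired state outside a Gaussian null set we prove the following, without assuming a second order condition, a source condition or a bang-bang structure. The problem with $\nu=0$ has finitely many stationary controls. As $\nu\searrow0$, all stationary controls of the regularized problems approach this set in $L^2$, and their states converge at the rate $o(\sqrt\nu)$. The projected gradient method with a small fixed step has at most $C/\varepsilon$ iterates with first order residual above $\varepsilon$, where $C$ depends on the target but not on $\nu$ or on the starting control. Finally, Tikhonov continuation combined with vanishing shifts of the target converges from every starting control to a strong local solution of the unregularized problem. With projected gradient steps, it comes within $\varepsilon$ of the value of this solution after $O(\varepsilon^{-1}|\log\varepsilon|)$ steps, uniformly in the starting control.

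**Keywords** Optimal control, semilinear parabolic equation, strong local minimum, Tikhonov regularization, projected gradient method, genericity

**Mathematics Subject Classification** 49K20, 49K40, 49M05

## 1 Introduction

For $0\le\nu\le1$ we consider the problem

$$
(P_\nu)\qquad\min_{u\in\mathcal U_{\rm ad}}\ J_\nu(u)=\frac12\int_Q(y_u-z)^2\,dxdt+\frac\gamma2\int_\Omega(y_u(T)-y_T)^2\,dx+\frac\nu2\int_Qu^2\,dxdt ,
$$

where $\mathcal U_{\rm ad}=\{u\in L^\infty(Q):a\le u\le b\text{ a.e.}\}$ and the state $y_u$ solves

$$
\partial_ty-\Delta y+R(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega. \tag{1.1}
$$

The set $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain of any dimension, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We fix real numbers $a<b$, $\gamma\ge0$ and $p\ge2$ with $p>N/2+1$. The following assumptions hold throughout.

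**(A1)** $R$ is a Carathéodory function of class $C^2$ in $y$, and $R(\cdot,\cdot,0)\in L^p(Q)$. The derivative $R_y$ is bounded from below. Both $R_y$ and $R_{yy}$ are bounded on $Q\times I$ for every bounded interval $I$.

**(A2)** $y_0\in L^\infty(\Omega)$, and the *target* $z$ belongs to $L^p(Q)$. The function $y_T$ belongs to the space $C_0(\Omega)$ of continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$.

We write $(P)$ and $J$ for $(P_0)$ and $J_0$. A control $\bar u$ with state $\bar y$ is a *weak local solution* of $(P)$ if it minimizes $J$ among the admissible $u$ with $\|u-\bar u\|_{L^2(Q)}$ small. It is a *strong local solution* if it does so among the admissible $u$ with $\|y_u-\bar y\|_{L^\infty(Q)}$ small.

Casas and Tröltzsch [6] took up this problem because computations for the FitzHugh–Nagumo system had remained stable for very small $\nu$; see also [5]. They showed that a strict local solution of $(P)$ is the limit of suitably selected local solutions of $(P_\nu)$. If it satisfies a second order sufficient condition, the states converge at the rate $o(\sqrt\nu)$. Casas and Mateos [4] reduced the cone in this condition. For elliptic equations, Pörner and Wachsmuth [21] obtained rates for stationary points whose weak limit satisfies a second order condition and a source and active set condition. Parabolic stability estimates under growth assumptions are given in [9].

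These results start from a solution of $(P)$ and a hypothesis about it. A computation starts from an arbitrary control and produces approximately stationary points. The difference matters: semilinear tracking problems can have several minimizers [7, 19], and the elliptic experiments in [10] show many minima and saddle points when $\nu$ is small.

We describe what such a computation does. In Section 4 we define *regular* targets, and Theorem 3 shows that the other targets form a null set for every nondegenerate Gaussian measure on $L^p(Q)$. Under (A1) and (A2), the following holds for every regular target.

1. Problem $(P)$ has finitely many stationary controls. The distance to their states obeys an error bound on all of $\mathcal U_{\rm ad}$ (Theorem 2).
2. As $\nu\searrow0$, the set of all stationary controls of $(P_\nu)$ converges in $L^2(Q)$ to that of $(P)$. The states converge at the rate $o(\sqrt\nu)$ (Theorem 4).
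3. The projected gradient method with a small fixed step has at most $C/\varepsilon$ iterates with residual above $\varepsilon$, uniformly in $\nu\in[0,1]$ and in the starting control. For $\nu=0$, the whole sequence of states converges, and the values converge at the rate $O(1/k)$ (Theorem 5).
4. Suppose that each round of a continuation in $\nu$ begins with a descent for a target shifted by an amount of order $\sqrt\nu$, the directions of the shifts being dense in a ball. Then the controls converge in $L^2(Q)$ to a strong local solution of $(P)$, from every starting control (Theorem 6).

The orders in the third statement are those known for convex problems. The usual nonconvex argument gives only $C/(\varepsilon(\varepsilon+\nu))$ iterates. The method in the fourth statement is deterministic and uses no second derivatives. Singular controls are allowed throughout. We know of no earlier results of this global kind for nonconvex control of partial differential equations with $\nu=0$.

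Several of our tools have predecessors.

- The curvature coefficient $1-\varphi R_{yy}$ is positive where the adjoint state $\varphi$ is small. Fuica and Jork [13] combine this fact with a cutoff estimate to obtain sufficient conditions at a given stationary point of an elliptic problem. Theorem 1 uses the same mechanism at arbitrary controls.
- An exact expansion like Lemma 2 is used in [1].
- The reduction in Section 4 is in the spirit of the saddle point reduction [2] and of Moreau envelopes of prox-regular functions [20]. Genericity under linear perturbations goes back to Morse theory and, in optimization, to [22].
- Rates for gradient projection under convexity, growth conditions or error bounds are found in [11, 18].
- In finite dimensions, saddle points are avoided by random initialization [8, 17] or by perturbations [14]. We borrow the idea of perturbing. The proofs in those papers need a smooth objective or an active manifold, and neither is available here.

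Our assumption on $y_T$ is stronger than that of [6], where $y_T\in L^\infty(\Omega)$. The constants in our results depend on the target and are not explicit, and all differential equations are assumed to be solved exactly.

## 2 State equation and first order conditions

We denote the norm and inner product of $L^2(Q)$ by $\|\cdot\|$ and $(\cdot,\cdot)$, and the norm of $L^p(Q)$ by $\|\cdot\|_p$. We set $M=\max_{u\in\mathcal U_{\rm ad}}\|u\|$ and $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. A superscript, as in $J^z_\nu$, indicates the target whenever it varies.

By [6, Theorem 1], equation (1.1) has a unique solution, and the states of admissible controls are bounded in $W(0,T)\cap L^\infty(Q)$. Let $K\ge1$ bound $|R_y|$ and $|R_{yy}|$ on an interval that contains $0$ and the values of all these states.

For $|c|\le K$, consider the linear problem

$$
\partial_t\psi-\Delta\psi+c\psi=f,\qquad\psi|_\Sigma=0,\qquad\psi(0)=\psi_0. \tag{2.1}
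$$

We use the following estimates from [16, Chapter III], in which $\alpha>0$:

$$
\begin{aligned}
\|\psi\|_{W(0,T)}&\le C\big(\|f\|_{L^2(0,T;H^{-1}(\Omega))}+\|\psi_0\|_{L^2(\Omega)}\big),\\
\|\psi\|_{L^\infty(Q)}&\le C\big(\|f\|_p+\|\psi_0\|_{L^\infty(\Omega)}\big),\\
\|\psi\|_{C^\alpha(\bar Q)}&\le C\|f\|_p\qquad\text{if }\psi_0=0.
\end{aligned} \tag{2.2}
$$

For $u,w\in\mathcal U_{\rm ad}$, the difference $y_w-y_u$ solves (2.1) with $f=w-u$, $\psi_0=0$ and some $|c|\le K$. We put

$$
E_\nu(u,w)=\|y_w-y_u\|^2+\gamma\|y_w(T)-y_u(T)\|_{L^2(\Omega)}^2+\nu\|w-u\|^2 .
$$

A change of the target acts as a linear perturbation:

$$
J_\nu^{z+\omega}(w)-J_\nu^{z+\omega}(u)=J_\nu^z(w)-J_\nu^z(u)-(\omega,y_w-y_u). \tag{2.3}
$$

The adjoint state $\varphi=\varphi_u^z$ is defined by

$$
-\partial_t\varphi-\Delta\varphi+R_y(\cdot,y_u)\varphi=y_u-z,\qquad\varphi|_\Sigma=0,\qquad\varphi(T)=\gamma(y_u(T)-y_T).
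$$

**Lemma 1**

(i) *For admissible controls, $u_n\rightharpoonup u$ in $L^2(Q)$ if and only if $\|y_{u_n}-y_u\|\to0$. In this case $y_{u_n}-y_u\to0$ in $C(\bar Q)$. If also $\|z_n-z\|\to0$, then $\|\varphi^{z_n}_{u_n}-\varphi^z_u\|\to0$.*

(ii) *For every $\Lambda>0$, the set $\{\varphi_u^z:u\in\mathcal U_{\rm ad},\ \|z\|_p\le\Lambda\}$ is relatively compact in $C(\bar Q)$.*

*Proof* (i) The differences $y_{u_n}-y_u$ are bounded in $W(0,T)\cap C^\alpha(\bar Q)$. If $u_n\rightharpoonup u$, we can pass to the limit in (1.1) along subsequences, and uniqueness shows that the differences tend to zero uniformly. The converse holds because $\mathcal U_{\rm ad}$ is weakly compact and the state determines the control. The first estimate in (2.2) gives the convergence of the adjoint states.

(ii) The functions $ty_u$ solve the heat equation with zero initial value and with right-hand sides bounded in $L^p(Q)$. By (2.2) and (A2), the terminal values $\gamma(y_u(T)-y_T)$ therefore form a relatively compact subset of $C_0(\Omega)$.

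The solution operator of the homogeneous heat equation is continuous from $C_0(\Omega)$ to $C(\bar Q)$. Indeed, for $\psi_0\in C_c^\infty(\Omega)$ the Hölder estimate applies to $\psi-\psi_0$, and the $L^\infty$ estimate extends the conclusion by density.

The adjoint states are uniformly bounded. Each of them is the sum of a backward caloric function with terminal value as above and a solution of the backward heat equation with zero terminal value and right-hand side bounded in $L^p(Q)$. Both parts range over relatively compact subsets of $C(\bar Q)$. $\square$

**Lemma 2** *Let $u,w\in\mathcal U_{\rm ad}$, $v=w-u$, $\eta=y_w-y_u$, $\varphi=\varphi_u^z$ and $g=\varphi+\nu u$. Then*

$$
J_\nu^z(w)-J_\nu^z(u)=(g,v)+\tfrac12E_\nu(u,w)-(\varphi,q)\qquad\text{with }|q|\le\tfrac K2\eta^2. \tag{2.4}
$$

*For every $\Lambda>0$ there is $L=L(\Lambda)$ such that, for $\|z\|_p\le\Lambda$ and $\nu\in[0,1]$,*

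$$
|J_\nu^z(w)-J_\nu^z(u)-(g,v)|\le\tfrac L2\|v\|^2. \tag{2.5}
$$

*Proof* Put $q=R(\cdot,y_w)-R(\cdot,y_u)-R_y(\cdot,y_u)\eta$. Then $\partial_t\eta-\Delta\eta+R_y(\cdot,y_u)\eta=v-q$. Testing with $\varphi$ gives

$$
(y_u-z,\eta)+\gamma\int_\Omega(y_u(T)-y_T)\eta(T)\,dx=(\varphi,v-q).
$$

Expanding the squares in $J^z_\nu(w)$ yields (2.4). Estimate (2.5) follows from (2.4) and (2.2). $\square$

A control $u$ is *stationary* if $(g,w-u)\ge0$ for all $w\in\mathcal U_{\rm ad}$. We measure the violation of this condition by the *residual*

$$
r_\nu^z(u)=\max_{w\in\mathcal U_{\rm ad}}\Big\{(\varphi,u-w)+\frac\nu2\|u\|^2-\frac\nu2\|w\|^2\Big\}=\max_{w\in\mathcal U_{\rm ad}}\Big\{(g,u-w)-\frac\nu2\|w-u\|^2\Big\}.
$$

This is the integrated defect in Pontryagin's principle, and the maximization can be done pointwise. The residual is nonnegative and vanishes exactly at stationary controls. Moreover,

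$$
r_0^z(u)\le r_\nu^z(u)+\tfrac\nu2M^2. \tag{2.6}
$$

Lemma 1(i) gives the closedness property

$$
u_n\rightharpoonup u,\quad\|z_n-z\|\to0,\quad r_0^{z_n}(u_n)\to0\qquad\Longrightarrow\qquad r_0^z(u)=0. \tag{2.7}
$$

## 3 A second order inequality at arbitrary controls

For a finite-dimensional subspace $X\subset L^p(Q)$, let $P$ be the $L^2(Q)$-orthogonal projection onto $X$, and set

$$
\beta(X)=\sup\{\|\psi-P\psi\|:\|\psi\|_{W(0,T)}\le1\}.
$$

The embedding $W(0,T)\subset L^2(Q)$ is compact. Hence every dense subspace of $L^p(Q)$ contains spaces $X$ with arbitrarily small $\beta(X)$.

**Theorem 1** *For every $\Lambda>0$ there are $\lambda>0$ and $\beta_0>0$ with the following property. If $\beta(X)\le\beta_0$, then*

$$
J_\nu^z(w)\ge J_\nu^z(u)-8r_\nu^z(u)+\frac18E_\nu(u,w)-\frac\lambda4\|P(y_w-y_u)\|^2 \tag{3.1}
$$

*for all $u,w\in\mathcal U_{\rm ad}$, all $\nu\in[0,1]$ and all $z$ with $\|z\|_p\le\Lambda$.*

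At a stationary control, (3.1) is the quadratic growth of [6] up to a term of finite rank. The rank does not depend on $\nu$.

*Proof* We use the notation of Lemma 2.

*Step 1: the first order term.* We have $r^z_\nu(u)=\int_Qd$, where

$$
d=\max_{\sigma\in[a,b]}\Big\{g(u-\sigma)-\frac\nu2(\sigma-u)^2\Big\}\ge0 .
$$

The choice $\sigma=u+v/4$ gives $-gv\le4d+\frac\nu8v^2$. Consequently $|gv|\le gv+8d+\frac\nu4v^2$. With

$$
B=\int_Q|gv|\,dxdt+\frac\nu8\|v\|^2
$$

we obtain

$$
(g,v)+\frac\nu2\|v\|^2\ge B+\frac\nu8\|v\|^2-8r_\nu^z(u). \tag{3.2}
$$

*Step 2: the region where $\varphi$ is large.* Let $\tau=1/(4K)$. By Lemma 1(ii) there is $\rho>0$, depending only on $\Lambda$, such that the values of $\varphi$ at points of $\bar Q$ with distance at most $2\rho$ differ by at most $\tau/2$.

Take the characteristic function of the $\rho$-neighborhood of $\{|\varphi|\ge\tau\}$ in $\mathbb R^{N+1}$, and let $\zeta$ be its mollification at radius $\rho$. Then $0\le\zeta\le1$ and $\zeta=1$ on $\{|\varphi|\ge\tau\}$. Also $|\varphi|\ge\tau/2$ on $Q\cap\{\zeta\ne0\}$. The derivatives of $\zeta$ up to order two are bounded in terms of $\rho$.

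Since $|\varphi|\le|g|+\nu\max\{|a|,|b|\}$ and $|v|\le b-a$, we have

$$
\|\zeta v\|^2\le\frac2\tau\int_Q|\varphi|v^2\,dxdt\le C_1B .
$$

The function $\zeta\eta$ has zero initial and boundary values, and

$$
(\partial_t-\Delta)(\zeta\eta)=\zeta v+(\partial_t\zeta+\Delta\zeta-c\zeta)\eta-2\operatorname{div}(\eta\nabla\zeta)
$$

with $|c|\le K$. By (2.2),

$$
\|\zeta\eta\|_{W(0,T)}\le C_2\big(\|\eta\|+\|\zeta v\|\big).
$$

The constants $C_1$ and $C_2$ are independent of $u,w,\nu,z$ and $X$. It follows that

$$
\int_Q\zeta\eta^2\,dxdt=(\zeta\eta,P\eta)+\big((I-P)(\zeta\eta),\eta\big)\le\|\eta\|\,\|P\eta\|+2C_2\beta(X)\big(\|\eta\|^2+C_1B\big).
$$

*Step 3: the remainder.* Let $A\ge1$ be a uniform bound for $\frac K2\|\varphi\|_{L^\infty(Q)}$. Set $\lambda=16A^2$, and choose $\beta_0$ with $2AC_2\beta_0\le\min\{1/16,1/C_1\}$. Young's inequality gives

$$
|(\varphi,q)|\le\frac18\|\eta\|^2+A\int_Q\zeta\eta^2\,dxdt\le\frac14\|\eta\|^2+\frac\lambda4\|P\eta\|^2+B .
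$$

Inserting this estimate and (3.2) into (2.4) proves (3.1). $\square$

We call $(\Lambda,\lambda,X)$ a *frame* if $X\ne\{0\}$ and (3.1) holds for all $u,w,\nu,z$ as in the theorem.

## 4 Regular targets

### 4.1 Reduction to finitely many variables

Fix a frame and a target $z\in L^p(Q)$. For $\xi\in X$ define

$$
F_\nu(u,\xi)=J_\nu^z(u)+\frac\lambda2\|Py_u-\xi\|^2,\qquad\Phi_\nu(\xi)=\min_{u\in\mathcal U_{\rm ad}}F_\nu(u,\xi).
$$

The minimum exists by Lemma 1(i), and it depends continuously on $(z,\nu,\xi)$. If $\xi=Py_u+\theta/\lambda$ with $\theta\in X$, then (2.3) gives

$$
F_\nu(w,\xi)-F_\nu(u,\xi)=J_\nu^{z+\theta}(w)-J_\nu^{z+\theta}(u)+\frac\lambda2\|P(y_w-y_u)\|^2. \tag{4.1}
$$

**Lemma 3** *Let $u\in\mathcal U_{\rm ad}$, $\theta\in X$ and $\|z'\|_p\le\Lambda$. Put*

$$
\xi=Py_u+\theta/\lambda,\qquad\delta=8r_\nu^{z'}(u)+4\|z'-z-\theta\|^2 .
$$

*Then, for all $w\in\mathcal U_{\rm ad}$,*

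$$
F_\nu(w,\xi)\ge F_\nu(u,\xi)-\delta+\frac1{16}E_\nu(u,w)+\frac\lambda4\|P(y_w-y_u)\|^2. \tag{4.2}
$$

*Proof* Apply (3.1) with the target $z'$, and pass to the target $z+\theta$ by (2.3). This costs at most $4\|z'-z-\theta\|^2+\frac1{16}\|y_w-y_u\|^2$. Then use (4.1). $\square$

Let $D$ be the set of $(\nu,\xi)\in[0,1]\times X$ for which $F_\nu(\cdot,\xi)$ has a minimizer $u$ with

$$
\|z+\lambda(\xi-Py_u)\|_p<\Lambda .
$$

**Lemma 4**

(i) *For $(\nu,\xi)\in D$ the minimizer $u(\nu,\xi)$ is unique. It is stationary for $(P_\nu)$ with the target $z+\lambda(\xi-Py_{u(\nu,\xi)})$. The set $D$ is relatively open, and $u(\cdot,\cdot)$ is weakly continuous on $D$.*

(ii) *On $\{\xi:(\nu,\xi)\in D\}$ the function $\Phi_\nu$ is differentiable. Its gradient $\nabla\Phi_\nu(\xi)=\lambda(\xi-Py_{u(\nu,\xi)})$ has Lipschitz constant $\lambda$ there.*

(iii) *If $(0,\xi)$ and $(\nu,\xi)$ belong to $D$, then*

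$$
\frac\nu2\|u(\nu,\xi)\|^2\le\Phi_\nu(\xi)-\Phi_0(\xi)\le\frac\nu2\|u(0,\xi)\|^2,\qquad\|\nabla\Phi_\nu(\xi)-\nabla\Phi_0(\xi)\|\le M\sqrt{2\lambda\nu}.
$$

(iv) *In the situation of Lemma 3, if $(\nu,\xi)\in D$, then*

$$
0\le F_\nu(u,\xi)-\Phi_\nu(\xi)\le\delta,\qquad\|\nabla\Phi_\nu(\xi)-\theta\|\le2\sqrt{\lambda\delta}.
$$

*If $\delta=0$ and $\|z'\|_p<\Lambda$, then $(\nu,\xi)\in D$ and $u=u(\nu,\xi)$.*

*Proof* (i) Let $u$ be a minimizer as in the definition of $D$, and put $\theta=\lambda(\xi-Py_u)$. The last term in (4.1) is $O(\|w-u\|^2)$, so $u$ is stationary for the target $z+\theta$. Thus (4.2) holds with $\delta=0$, which proves uniqueness.

Let $(\nu_n,\xi_n)\to(\nu,\xi)$, and let $u_n$ be corresponding minimizers. Every weak limit point of $\{u_n\}$ minimizes $F_\nu(\cdot,\xi)$. Hence $u_n\rightharpoonup u$ and $Py_{u_n}\to Py_u$ in $X$. This gives openness and weak continuity.

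(ii) For $i=1,2$ let $u_i=u(\nu,\xi_i)$ and $\pi_i=Py_{u_i}$. Adding the two inequalities (4.2) with $\delta=0$ gives

$$
\frac\lambda2\|\pi_2-\pi_1\|^2\le\lambda(\pi_2-\pi_1,\xi_2-\xi_1).
$$

Equivalently, $\|(\xi_2-\pi_2)-(\xi_1-\pi_1)\|\le\|\xi_2-\xi_1\|$. Furthermore,

$$
\Phi_\nu(\xi_2)\le F_\nu(u_1,\xi_2)=\Phi_\nu(\xi_1)+\lambda(\xi_1-\pi_1,\xi_2-\xi_1)+\frac\lambda2\|\xi_2-\xi_1\|^2,
$$

and the same holds with the indices interchanged. Together these inequalities prove (ii).

(iii) The first two inequalities follow by inserting each minimizer into the other functional. From (4.2) at $u(0,\xi)$ we obtain

$$
\frac\lambda4\|Py_{u(\nu,\xi)}-Py_{u(0,\xi)}\|^2\le\Phi_\nu(\xi)-\Phi_0(\xi)\le\frac\nu2M^2 .
$$

By (ii), this is the estimate for the gradients.

(iv) Take $w=u(\nu,\xi)$ in (4.2), and note that $\nabla\Phi_\nu(\xi)-\theta=\lambda P(y_u-y_w)$. If $\delta=0$, then $z'=z+\theta$, and (4.2) shows that $u$ is a minimizer. $\square$

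### 4.2 Nondegeneracy and a global error bound

Let $S=S^z$ be the set of stationary controls of $(P)$. It contains the global solutions, and it is weakly compact by (2.7). For $\bar u\in S$ we write $\bar y=y_{\bar u}$ and $\bar\xi=P\bar y$. If $\|z\|_p<\Lambda$, Lemma 4(iv) gives

$$
(0,\bar\xi)\in D,\qquad\bar u=u(0,\bar\xi),\qquad\Phi_0(\bar\xi)=J(\bar u),\qquad\nabla\Phi_0(\bar\xi)=0. \tag{4.3}
$$

**Definition 1** A target $z$ with $\|z\|_p<\Lambda-1$ is *nondegenerate* for the frame if, for every $\bar u\in S$, there is an invertible self-adjoint $H:X\to X$ such that

$$
\Phi_\nu(\bar\xi+h)=J(\bar u)+\frac\nu2\|\bar u\|^2+\frac12(Hh,h)+o\big(\nu+\|h\|^2\big)\qquad\text{as }(\nu,h)\to(0,0). \tag{4.4}
$$

A target is *regular* if it is nondegenerate for some frame and $J$ is injective on $S$.

The expansion (4.4) may be differentiated:

$$
\nabla\Phi_\nu(\bar\xi+h)=Hh+o\big(\sqrt\nu+\|h\|\big). \tag{4.5}
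$$

To see this, let $\Psi_\nu(h)$ be the remainder in (4.4). By Lemma 4, its gradient is Lipschitz near $h=0$, uniformly for small $\nu$. For a unit vector $e\in X$ and small $t>0$ we therefore have

$$
|(\nabla\Psi_\nu(h),e)|\le t^{-1}|\Psi_\nu(h+te)-\Psi_\nu(h)|+Ct .
$$

Choosing $t=\varepsilon(\sqrt\nu+\|h\|)$ with arbitrary $\varepsilon>0$ gives (4.5).

**Theorem 2** *Let $z$ be nondegenerate for some frame.*

(i) *The set $S$ is finite, and $\bar u\mapsto P\bar y$ is injective on $S$.*

(ii) *There is $C$ such that, for all $u\in\mathcal U_{\rm ad}$, $\nu\in[0,1]$ and $\|\omega\|_p\le1$, some $\bar u\in S$ satisfies*

$$
E_0(u,\bar u)+|J(u)-J(\bar u)|\le C\big(r_\nu^{z+\omega}(u)+\nu+\|\omega\|^2\big). \tag{4.6}
$$

(iii) *If the operator $H$ of $\bar u\in S$ is positive definite, there are $c,\rho>0$ with*

$$
J(u)\ge J(\bar u)+cE_0(u,\bar u)\qquad\text{for all }u\in\mathcal U_{\rm ad}\text{ with }\|y_u-\bar y\|\le\rho. \tag{4.7}
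$$

*In particular, $\bar u$ is then a strong local solution. If $H$ is not positive definite, $\bar u$ is not even a weak local solution.*

In the second case of (iii) we call $\bar u$ a *saddle*.

*Proof* (i) Injectivity follows from (4.3). The points $\bar\xi$ form a compact set. By (4.5), each of them is an isolated zero of $\nabla\Phi_0$. Hence there are finitely many.

(ii) By (2.6) it suffices to treat $\nu=0$. Apply Lemma 3 with $\theta=0$ and $z'=z+\omega$, so that $\xi=Py_u$ and $\delta=8r_0^{z+\omega}(u)+4\|\omega\|^2$. The left-hand side of (4.6) is bounded, so we may assume that $\delta$ is small.

By (2.7) and weak compactness, $\xi$ is then as close as we wish to one of the points $\bar\xi$. Now (4.5) and Lemma 4(iv) give

$$
\|\xi-\bar\xi\|\le C\|\nabla\Phi_0(\xi)\|\le C\sqrt\delta .
$$

Inequality (4.2) with $w=\bar u$, and inequality (3.1) at $\bar u$, yield

$$
J(\bar u)-J(u)\ge\frac1{16}E_0(u,\bar u)-C\delta,\qquad J(u)-J(\bar u)\ge-C\delta .
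$$

These two estimates imply (4.6).

(iii) Let $H$ be positive definite. For small $\|y_u-\bar y\|$, (4.4) gives

$$
J(u)\ge\Phi_0(Py_u)\ge J(\bar u)+c\|P(y_u-\bar y)\|^2 .
$$

Adding a large multiple of this inequality to (3.1) at $\bar u$ proves (4.7).

Otherwise, $He=-\kappa e$ for some $\kappa>0$ and $\|e\|=1$. Put $\xi_\nu=\bar\xi+\sqrt\nu\,e$ and $w_\nu=u(\nu,\xi_\nu)$. Then $w_\nu\rightharpoonup\bar u$ as $\nu\searrow0$. Lemma 4(iii) and (4.4) give

$$
\|w_\nu\|^2\le\frac2\nu\big(\Phi_\nu(\xi_\nu)-\Phi_0(\xi_\nu)\big)\to\|\bar u\|^2,
$$

so the convergence is strong. On the other hand,

$$
J(w_\nu)\le\Phi_\nu(\xi_\nu)-\frac\nu2\|w_\nu\|^2=J(\bar u)-\frac\kappa2\nu+o(\nu).
$$

Thus $\bar u$ is not a weak local solution. $\square$

### 4.3 Almost every target is regular

A Gaussian measure on $L^p(Q)$ is called nondegenerate if its support is the whole space.

**Theorem 3** *For every nondegenerate Gaussian measure $\mu$ on $L^p(Q)$, the targets that are not regular form a $\mu$-null set.*

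The main point is the joint expansion in $(\nu,h)$. It is needed at the endpoint $\nu=0$, where we have no modulus of continuity for the controls.

**Lemma 5** *Fix a frame and $z\in L^p(Q)$, and let $D_0=\{\xi:(0,\xi)\in D\}$. At Lebesgue almost every $\xi\in D_0$, the map $\nabla\Phi_0$ has a self-adjoint derivative $H$, and*

$$
\Phi_\nu(\xi+h)=\Phi_0(\xi)+(\nabla\Phi_0(\xi),h)+\frac12(Hh,h)+\frac\nu2\|u(0,\xi)\|^2+o\big(\nu+\|h\|^2\big). \tag{4.8}
$$

*Proof* By Rademacher's theorem, $\nabla\Phi_0$ is differentiable almost everywhere in $D_0$. At such points its derivative is self-adjoint, and (4.8) holds for $\nu=0$.

It remains to expand $f_\nu=\Phi_\nu-\Phi_0$. Since $u(\nu,\xi)\rightharpoonup u(0,\xi)$, Lemma 4(iii) and weak lower semicontinuity of the norm show that

$$
\frac{f_\nu(\xi)}\nu\to m(\xi):=\frac12\|u(0,\xi)\|^2\qquad\text{as }\nu\searrow0,\text{ for every }\xi\in D_0. \tag{4.9}
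$$

The convergence is monotone, because $\nu\mapsto\Phi_\nu(\xi)$ is concave.

By Lusin's theorem, $D_0$ is covered up to a null set by countably many compact sets $Z\subset D_0$ on which $m$ is continuous. By Dini's theorem, (4.9) is uniform on each $Z$.

Let $\xi\in Z$ be a point of density one of $Z$. For $h\to0$ we can choose $h'$ with $\xi+h'\in Z$ and $\|h-h'\|=o(\|h\|)$. Then

$$
f_\nu(\xi+h')=\nu\,m(\xi)+o(\nu)\qquad\text{as }(\nu,h)\to(0,0).
$$

By Lemma 4(i) and (iii), $\|\nabla f_\nu\|\le C\sqrt\nu$ on a fixed ball around $\xi$ for all small $\nu$. Therefore

$$
|f_\nu(\xi+h)-f_\nu(\xi+h')|\le C\sqrt\nu\;o(\|h\|)=o\big(\nu+\|h\|^2\big).
$$

Almost every point of $Z$ has density one, so the lemma follows. $\square$

*Proof of Theorem 3* The Cameron–Martin space of $\mu$ is dense in $L^p(Q)$, and translations by its elements preserve $\mu$-null sets [3]. Fix an integer $\Lambda\ge2$. By Theorem 1 there is a frame $(\Lambda,\lambda,X)$ with $X$ contained in the Cameron–Martin space.

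Within the ball $\{\|z\|_p<\Lambda-1\}$, let $\mathcal N_1$ be the set of targets that fail to be nondegenerate for this frame. Let $\mathcal N_2$ be the set of those for which $J^z$ is not injective on $S^z$. It suffices to prove that $\mathcal N=\mathcal N_1\cup\mathcal N_2$ is $\mu$-null.

*Step 1: $\mathcal N_1$ meets every affine space $z+X$ in a Lebesgue null set.* Form $\Phi_\nu=\Phi^z_\nu$ and $D_0$ with the target $z$. Let $Z_0\subset D_0$ consist of the points where the conclusion of Lemma 5 fails or $H$ is singular. Since $\nabla\Phi_0$ is Lipschitz, the area formula [12] shows that $\nabla\Phi_0(Z_0)$ is a null set in $X$.

Take $\theta\in X$ outside this set with $\|z+\theta\|_p<\Lambda-1$, and let $\bar u\in S^{z+\theta}$. By Lemma 4(iv), the point $\xi=P\bar y+\theta/\lambda$ lies in $D_0$, with $u(0,\xi)=\bar u$ and $\nabla\Phi_0(\xi)=\theta$. Hence $\xi\notin Z_0$. Completing the square gives

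$$
\Phi_\nu^{z+\theta}(P\bar y+h)=\Phi_\nu^z(\xi+h)-(\theta,h)+\text{const},
$$

where the constant is independent of $\nu$ and $h$. Thus (4.8) and (4.3) give (4.4) for the target $z+\theta$.

*Step 2: the same holds for $\mathcal N_2$.* Let $T_n$ be the set of targets for which $(P)$ has two stationary controls $u_1,u_2$ with equal values and $\|y_{u_1}-y_{u_2}\|\ge1/n$. By Lemma 1(i) and (2.7), $T_n$ is closed. The set $\mathcal N_2$ is the part of $\bigcup_nT_n$ in the ball.

Let $z$ be nondegenerate, and suppose that $z+\theta\in T_n$ for a small $\theta\in X$. Apply (4.6) with $\nu=0$ and $\omega=\theta$ to the two controls $u_1,u_2$. We obtain $\bar u_1,\bar u_2\in S^z$, which are distinct if $\theta$ is small enough. By (2.3) and (4.6),

$$
0=J^{z+\theta}(u_1)-J^{z+\theta}(u_2)=J^z(\bar u_1)-J^z(\bar u_2)-(\theta,P\bar y_1-P\bar y_2)+O(\|\theta\|^2).
$$

Here $P\bar y_1\ne P\bar y_2$. So $\theta$ lies within $O(\|\theta\|^2)$ of one of finitely many affine hyperplanes, and $T_n\cap(z+X)$ has density zero at $z$. Step 1 and Lebesgue's density theorem now give the claim.

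*Step 3: measurability.* The set $\mathcal N_2$ is Borel. Consider the pairs $(z,\xi)$ for which

$$
\Phi_\nu^z(\xi+h)=\Phi_0^z(\xi)+m\nu+\tfrac12(Hh,h)+o(\nu+\|h\|^2)
$$

holds with some $m\in\mathbb R$ and some invertible self-adjoint $H$. These pairs form a Borel set. Indeed, $m$ and $H$ must be limits of difference quotients of a continuous function, and the remainder can be tested on a countable dense set.

The pairs $(z,P\bar y)$ with $\bar u\in S^z$ form a closed set. For those with $z$ in the ball, the expansion above is the same as (4.4), by (4.3) and (4.9). Hence $\mathcal N_1$ is the projection of a Borel set. It follows that $\mathcal N$ and its preimage under $(z,\theta)\mapsto z+\theta$ are analytic, and therefore universally measurable [15].

*Step 4: conclusion.* By Fubini's theorem and Steps 1 and 2,

$$
\int_X\mu(\mathcal N-\theta)\,d\theta=\int_{L^p(Q)}\big|\{\theta\in X:z+\theta\in\mathcal N\}\big|\,d\mu(z)=0 .
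$$

Thus $\mu(\mathcal N-\theta)=0$ for some $\theta\in X$, and so $\mu(\mathcal N)=0$. $\square$

**Remark 1** Regularity does not force bang-bang controls. Let $\gamma=0$ and $u^*=(a+b)/2$. Let $\psi$ be a Gaussian random element with full support in the closure of $C_c^\infty(Q)$ in $C^2(\bar Q)$. The law of $z=y_{u^*}+\psi$ is nondegenerate on $L^p(Q)$. With positive probability, $z$ is the state of a control that lies strictly between the bounds, and this control is then optimal.

## 5 Stability of all stationary controls as $\nu\searrow0$

For regular targets, the next theorem extends the convergence statements of [6, Theorems 12–14] to arbitrary stationary controls, and even to approximately stationary ones.

**Theorem 4** *Let $z$ be regular.*

(i) *Let $\nu_n>0$, $\nu_n\to0$, and let $u_n\in\mathcal U_{\rm ad}$ satisfy $r_{\nu_n}(u_n)=o(\nu_n)$. Then there are $\bar u_n\in S$ with*

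$$
E_{\nu_n}(u_n,\bar u_n)+|J(u_n)-J(\bar u_n)|=o(\nu_n). \tag{5.1}
$$

*In particular, $\|u_n-\bar u_n\|\to0$ and $\|y_{u_n}-y_{\bar u_n}\|=o(\sqrt{\nu_n})$.*

(ii) *For every $\bar u\in S$ and all small $\nu>0$, there are stationary controls $u_\nu$ of $(P_\nu)$ such that $\|u_\nu-\bar u\|\to0$ as $\nu\searrow0$.*

*Proof* (i) Choose $\bar u_n$ by (4.6). Since $S$ is finite, we may split the sequence and assume $\bar u_n=\bar u$. Then $y_{u_n}\to\bar y$ and $u_n\rightharpoonup\bar u$.

Put $h_n=P(y_{u_n}-\bar y)$. Lemma 4(iv) with $\theta=0$ and $z'=z$ gives $\nabla\Phi_{\nu_n}(\bar\xi+h_n)=o(\sqrt{\nu_n})$. Since $H$ is invertible, (4.5) implies $h_n=o(\sqrt{\nu_n})$.

Apply (3.1) at $u_n$ with parameter $\nu_n$, and at $\bar u$ with parameter $0$:

$$
J_{\nu_n}(\bar u)\ge J_{\nu_n}(u_n)+\frac18E_{\nu_n}(u_n,\bar u)-o(\nu_n),\qquad J(u_n)\ge J(\bar u)-o(\nu_n).
$$

The first inequality and $\liminf\|u_n\|\ge\|\bar u\|$ give

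$$
J(u_n)-J(\bar u)+\frac18E_{\nu_n}(u_n,\bar u)\le\frac{\nu_n}2\big(\|\bar u\|^2-\|u_n\|^2\big)+o(\nu_n)\le o(\nu_n).
$$

Together with the second inequality, this proves (5.1).

(ii) By (4.5), the continuous map $h\mapsto h-H^{-1}\nabla\Phi_\nu(\bar\xi+h)$ sends the ball $\{\|h\|\le\sqrt\nu\}$ into itself for small $\nu$. Brouwer's theorem provides $h_\nu$ in this ball with $\nabla\Phi_\nu(\bar\xi+h_\nu)=0$. By Lemma 4(i) and (ii), the control $u_\nu=u(\nu,\bar\xi+h_\nu)$ is stationary for $(P_\nu)$ with the target $z$, and $u_\nu\rightharpoonup\bar u$. Part (i) shows that the convergence is strong. $\square$

## 6 Applications to descent methods

In this section $z$ is regular. We fix a step size $s\in(0,1/L]$, where $L=L(\|z\|_p+1)$ is the constant in (2.5).

### 6.1 The projected gradient method

For $\nu\in[0,1]$ and $\|\omega\|_p\le1$, the projected gradient method for $J_\nu^{z+\omega}$ is

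$$
u_{k+1}=\operatorname{Proj}_{[a,b]}\big(u_k-s(\varphi_{u_k}^{z+\omega}+\nu u_k)\big),\qquad u_0\in\mathcal U_{\rm ad}. \tag{6.1}
$$

The standard method corresponds to $\omega=0$. We abbreviate $r_k=r_\nu^{z+\omega}(u_k)$. These residuals are bounded by a constant $\bar r$ that is independent of $k,\nu,\omega$ and $u_0$.

**Lemma 6** *There is $c>0$, independent of $k,\nu,\omega$ and $u_0$, such that*

$$
J_\nu^{z+\omega}(u_k)-J_\nu^{z+\omega}(u_{k+1})\ge c\,r_k(r_k+\nu). \tag{6.2}
$$

*On the segment from $u_k$ to $u_{k+1}$, the functional $J_\nu^{z+\omega}$ does not exceed its value at $u_k$.*

*Proof* Let $g=\varphi_{u_k}^{z+\omega}+\nu u_k$. The control $u_{k+1}$ minimizes the convex function

$$
\chi(w)=(g,w-u_k)+\frac1{2s}\|w-u_k\|^2
$$

over $\mathcal U_{\rm ad}$. By (2.5), $J_\nu^{z+\omega}(w)-J_\nu^{z+\omega}(u_k)\le\chi(w)$. Since $\chi\le0$ on the segment, the second assertion follows.

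For (6.2) we may assume $r_k>0$. Let $u_k+v$ attain the maximum in the definition of $r_k$, so that $A:=-(g,v)=r_k+\frac\nu2\|v\|^2$. Minimizing $\chi(u_k+tv)$ over $t\in[0,1]$ gives

$$
-\chi(u_{k+1})\ge\frac12\min\Big\{A,\frac{sA^2}{\|v\|^2}\Big\}\ge\frac12\min\Big\{r_k,\ \frac{sr_k^2}{4M^2}+s\nu r_k\Big\}.
$$

As $r_k+\nu\le\bar r+1$, this implies (6.2). $\square$

**Theorem 5** *Let $z$ be regular and $0<s\le1/L$.*

(i) *There is $C$ such that, for all $\nu\in[0,1]$, $\|\omega\|_p\le\sqrt\nu$, $u_0\in\mathcal U_{\rm ad}$ and $\varepsilon>0$,*

$$
\#\{k:r_k>\varepsilon\}\le C/\varepsilon .
$$

(ii) *Let $\nu=0$ and $\omega=0$. For every $u_0\in\mathcal U_{\rm ad}$ there is $\bar u\in S$ such that*

$$
u_k\rightharpoonup\bar u,\qquad\|y_{u_k}-\bar y\|_{L^\infty(Q)}\to0,\qquad0\le J(u_k)-J(\bar u)=O(1/k).
$$

*If $\bar u$ is a local solution, then also $E_0(u_k,\bar u)=O(1/k)$.*

*Proof* (i) Let $0<\delta\le\bar r$, and consider the indices $k$ with $\delta<r_k\le2\delta$. For each of them, (4.6) and (2.3) provide $\bar u\in S$ with

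$$
|J_\nu^{z+\omega}(u_k)-J_\nu^{z+\omega}(\bar u)|\le|J(u_k)-J(\bar u)|+\frac\nu2M^2+\|\omega\|\,\|y_{u_k}-\bar y\|\le C(\delta+\nu).
$$

So the values at these indices lie in $\#S$ intervals of length $2C(\delta+\nu)$. By (6.2), any two of these values differ by at least $c\delta(\delta+\nu)$. The number of such indices is therefore at most

$$
\#S\,\Big(1+\frac{2C}{c\delta}\Big)\le\frac{C'}\delta .
$$

Summation over $\delta=2^i\varepsilon\le\bar r$, $i\ge0$, proves (i).

(ii) By (i), $r_k\to0$. Let $\bar u_k\in S$ be associated with $u_k$ by (4.6). The values $J(u_k)$ decrease and converge, so the values $J(\bar u_k)$ converge as well. Since $S$ is finite and $J$ is injective on $S$, we have $\bar u_k=\bar u$ for all large $k$. Lemma 1(i) gives the stated convergence of controls and states.

For large $k$, the numbers $\Delta_k=J(u_k)-J(\bar u)\ge0$ satisfy $\Delta_k\le Cr_k$. Hence $\Delta_{k+1}\le\Delta_k-c\Delta_k^2$ by (6.2), with a new constant $c>0$. As long as $\Delta_{k+1}>0$, this gives $1/\Delta_{k+1}\ge1/\Delta_k+c$. Thus $\Delta_k=O(1/k)$. The last assertion follows from Theorem 2(iii). $\square$

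The limit in (ii) can be a saddle, for instance if the method is started at one. We now remove this possibility.

### 6.2 Continuation with shifted targets

Fix a sequence $\{e_j\}$ that is dense in the closed unit ball of $L^p(Q)$. It can be chosen without any knowledge of $R$, $z$ or the frame. Set

$$
\nu_j=2^{-j},\qquad z_j=z+\sqrt{\nu_j}\,e_j .
$$

Starting from any $u^0\in\mathcal U_{\rm ad}$, round $j=1,2,\dots$ consists of two stages.

**(A)** Find $\hat u^j\in\mathcal U_{\rm ad}$ with $\ J_{\nu_j}^{z_j}(\hat u^j)\le J_{\nu_j}^{z_j}(u^{j-1})\ $ and $\ r_{\nu_j}^{z_j}(\hat u^j)\le\nu_j/j$.

**(B)** Find $u^j\in\mathcal U_{\rm ad}$ with $\ J_{\nu_j}^z(u^j)\le J_{\nu_j}^z(\hat u^j)\ $ and $\ r_{\nu_j}^z(u^j)\le\nu_j/j$.

Any solver that meets these requirements may be used. By Theorem 5, the iteration (6.1) meets them after finitely many steps.

**Theorem 6 (Convergence to a strong local solution)** *Let $z$ be regular.*

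(i) *For every sequence generated by (A) and (B), there is a strong local solution $\bar u$ of $(P)$, satisfying (4.7), such that*

$$
E_{\nu_j}(u^j,\bar u)+|J(u^j)-J(\bar u)|=o(\nu_j). \tag{6.3}
$$

*In particular, $u^j\to\bar u$ strongly in $L^2(Q)$.*

(ii) *Suppose that each stage runs (6.1) with $0<s\le1/L$, starts from the preceding control, and stops at the first iterate that meets the tolerance. Then (6.3) is uniform in $u^0$. The first $j$ rounds take at most $Cj2^j$ gradient steps, with $C$ independent of $u^0$.*

By (ii), the left-hand side of (6.3) is below $\varepsilon$ after $O(\varepsilon^{-1}|\log\varepsilon|)$ gradient steps. The limit $\bar u$ may depend on $u^0$.

The proof rests on the following observation. A shift of the target in a direction of negative curvature moves a saddle to a level above the current value of the objective. A descent method cannot follow it there.

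*Proof* *Step 1: labels.* Write $S=\{\bar u_1,\dots,\bar u_\ell\}$ with $J(\bar u_1)<\dots<J(\bar u_\ell)$. By (4.6), for $u\in\{\hat u^j,u^j\}$ there is an index $i$ with

$$
\|y_u-\bar y_i\|^2+|J(u)-J(\bar u_i)|\le C\nu_j. \tag{6.4}
$$

For large $j$ this index is unique, and we call it the *label* of $u$. The descent conditions and (2.3) give

$$
J(\hat u^j)\le J(u^{j-1})+C\sqrt{\nu_j},\qquad J(u^j)\le J(\hat u^j)+C\nu_j .
$$

Hence there is $j_0$, the same for all runs of the method, such that the labels of $u^{j-1},\hat u^j,u^j$ are nonincreasing for $j\ge j_0$.

*Step 2: escape from a saddle.* Let $\bar u=\bar u_i$ be a saddle. We claim that there is an infinite set $I_i\subset\mathbb N$, independent of the run, such that for $j\in I_i$ the controls $u^{j-1}$ and $\hat u^j$ cannot both have the label $i$.

Choose $e\in X$ with $\|e\|_p=1$ and $He=-\kappa e$, where $\kappa>0$. Fix a subsequence along which $e_j\to e$. It suffices to show that all but finitely many indices of this subsequence have the claimed property.

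Suppose not. Then, for infinitely many of these $j$, some run has controls $u^{j-1}$ and $\hat u^j$ that both have the label $i$. The run may depend on $j$. We let $j\to\infty$ along these indices and write $\nu=\nu_j$. By (2.3), the functional

$$
\tilde J(u)=J_\nu(u)-\sqrt\nu\,(e_j,y_u-\bar y)
$$

differs from $J_\nu^{z_j}$ by a constant. Stage (A) therefore ensures $\tilde J(\hat u^j)\le\tilde J(u^{j-1})$.

We first evaluate $\tilde J(u^{j-1})$. Theorem 4(i) applies to the controls $u^{j-1}$, and $\nu_{j-1}=2\nu$. Thus $u^{j-1}\to\bar u$ strongly, the states differ by $o(\sqrt\nu)$, and the values of $J$ differ by $o(\nu)$. It follows that

$$
\tilde J(u^{j-1})=J(\bar u)+\frac\nu2\|\bar u\|^2+o(\nu). \tag{6.5}
$$

Next we evaluate $\tilde J(\hat u^j)$. Let $\hat y$ be the state of $\hat u^j$. Apply Lemma 3 to $\hat u^j$ with $z'=z_j$ and $\theta=\sqrt\nu\,e$. Then

$$
\delta\le8\nu/j+4\nu\|e_j-e\|^2=o(\nu).
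$$

Write $P\hat y+\theta/\lambda=\bar\xi+h$. By (6.4), both $\|\hat y-\bar y\|$ and $\|h\|$ are $O(\sqrt\nu)$. Lemma 4(iv) and (4.5) give $Hh=\theta+o(\sqrt\nu)$, that is,

$$
h=-\theta/\kappa+o(\sqrt\nu).
$$

Lemma 4(iv) also gives

$$
J_\nu(\hat u^j)=\Phi_\nu(\bar\xi+h)-\frac{\|\theta\|^2}{2\lambda}+o(\nu).
$$

Moreover,

$$
\sqrt\nu\,(e_j,\hat y-\bar y)=(\theta,\hat y-\bar y)+o(\nu)=(\theta,h)-\frac{\|\theta\|^2}\lambda+o(\nu).
$$

Combining these relations with (4.4), we find

$$
\begin{aligned}
\tilde J(\hat u^j)&=J(\bar u)+\frac\nu2\|\bar u\|^2+\frac12(Hh,h)-(\theta,h)+\frac{\|\theta\|^2}{2\lambda}+o(\nu)\\
&=J(\bar u)+\frac\nu2\|\bar u\|^2+\frac\nu2\Big(\frac1\kappa+\frac1\lambda\Big)\|e\|^2+o(\nu).
\end{aligned}
$$

For large $j$ this exceeds (6.5), a contradiction. The claim is proved.

*Step 3: proof of (i).* In any run the labels are eventually constant. By Step 2, the final label does not belong to a saddle. Theorem 2(iii) shows that the corresponding control $\bar u$ is a strong local solution satisfying (4.7). Theorem 4(i) gives (6.3).

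*Step 4: proof of (ii).* Let $\bar u_i$ satisfy (4.7). We decrease $\rho$ so that all other stationary states have distance greater than $2\rho$ from $\bar y_i$.

Suppose that a stage of round $j$ starts from a control with the label $i$. For large $j$, the state of this control has distance less than $\rho$ from $\bar y_i$. By Lemma 6 and (6.4), every control $u$ on the polygon through the iterates of this stage satisfies

$$
J(u)\le J(\bar u_i)+C\sqrt{\nu_j}<J(\bar u_i)+c\rho^2 .
$$

By (4.7), the polygon cannot reach the set $\{\|y_u-\bar y_i\|=\rho\}$. So the stage ends with the label $i$. Consequently there is $j_1\ge j_0$, independent of $u^0$, such that from round $j_1$ on the label of a local solution is never left.

Now go through the saddles in decreasing order of their indices. For each saddle $\bar u_i$ select a round from $I_i$ that is later than $j_1$ and later than all rounds selected before. By induction, after the round selected for $\bar u_i$ the label belongs to a local solution or is smaller than $i$. Hence there is $j_*$, independent of $u^0$, after which the label is constant and belongs to a local solution.

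If (6.3) were not uniform, we could pick rounds $j_n\to\infty$ and controls $u^{j_n}$ from different runs that contradict Theorem 4(i).

Finally, by Theorem 5(i) each stage of round $i$ takes at most $Ci2^i$ steps. Summation over $i\le j$ completes the proof. $\square$

**Remark 2** Theorem 4 does not say that limits of local solutions of $(P_\nu)$ are local solutions of $(P)$. Our estimates leave open whether $(P_\nu)$ can have very shallow local minima near a saddle of $(P)$. If it has, the shifts in stage (A) remove the iterates from them.
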